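# How Many Subagents Does a Weakly Coupled MDP Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly coupled Q-learning bounds the optimal action value of a weakly coupled Markov decision process (WCMDP) by a minimum of $K$ sums of subproblem values. We determine how large $K$ must be, in the worst case, for such a bound to be within $\varepsilon N$ at every feasible state-action pair, however the summands are chosen. We consider $N\ge C\varepsilon^{-2}$ subproblems that share a model with at most $S$ state-action pairs, where $S\ge\varepsilon^{-5}$. Rewards and integer resource use are bounded, and idling uses no resources. The discount factor, the number of constraints and the irreducible exogenous chain are fixed. If the chain is not deterministic, then as $\varepsilon\to0$,

$$\log K=\Theta\Big(\min\Big\{(\varepsilon^{-2}\log S)^{\sigma/(2-\sigma)},\ \varepsilon^{-\sigma/(1-\sigma)}\Big\}\Big),$$

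where $\sigma\in(0,1)$ is a fractal dimension of the discounted chain. History-dependent Lagrange multipliers attain this rate. The lower bound extends to networks of minimum, maximum and ReLU gates of any depth, with $\log K$ replaced by the sum of the logarithms of the fan-ins. For deterministic chains, we find $\log K$ with its leading constant. We also show that error $c\sqrt N$, for a small constant $c$, can require $K=e^{\Omega(N)}$ with only three states per subproblem.

## 1 Introduction

Decomposition makes a large control problem easier to learn, but it also limits what the learner can represent. An algorithm that takes guidance from small subproblems can only be guided as accurately as their combined solutions describe the full problem.

This paper studies that limit for *weakly coupled MDPs*, in which $N$ subproblems compete for shared resources and observe a common exogenous state. El Shar and Jiang [1] proposed weakly coupled Q-learning (WCQL) and its deep counterpart (WCDQN) for this model. For each multiplier $\lambda$ in a finite set $\Lambda$, they train one *subagent* per subproblem. The main agent is then guided by the upper bound

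$$\min_{\lambda\in\Lambda}\Big\{\lambda^\top \boldsymbol B(w)+\sum_{i=1}^N Q_i^\lambda(x_i,w,a_i)\Big\},\tag{1}$$

where $\boldsymbol B(w)$ is the expected discounted budget. The bound is available even at joint states that have never been visited. They prove that WCQL converges asymptotically, and they identify the fixed finite set $\Lambda$ as a limitation that better-chosen multipliers might overcome.

We ask how far (1) can be improved. We allow its terms to be replaced by any sums of subproblem functions, chosen with full knowledge of the model, and we count the terms needed for a given uniform accuracy.

**Main contributions.** Our results are worst-case statements for the class in Assumption 1: bounded rewards, bounded integer resource use, a free idle action, and a fixed discount factor $\gamma$ and irreducible exogenous chain. The first two concern small $\varepsilon$, $N\ge C\varepsilon^{-2}$ subproblems, and subproblem size at most $S$, where $S\ge\varepsilon^{-5}$.

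1. For every nondeterministic exogenous chain, we determine, up to a constant factor, the logarithm of the number of terms needed for error $\varepsilon N$ (Theorem 1). The hard instance is an explicit multi-action restless bandit with a constant budget. The lower bound also covers deep piecewise-linear combinations of subagents.

2. For a deterministic chain and $L$ constraints, that logarithm is $(L/2+o(1))\log^2(1/\varepsilon)/\log(1/\gamma)$ (Theorem 2). Thus polynomially many terms in $1/\varepsilon$ do not suffice even without exogenous randomness.

3. There is a threshold at error of order $\sqrt N$. If $S$ is polynomial in $N$, then $e^{o(N)}$ terms achieve a large constant times $\sqrt N$. A small constant times $\sqrt N$ can require $e^{\Omega(N)}$ terms (Theorem 3).

These results give finite-time lower bounds for WCQL, started from a constant table, that hold for every design of its subagents (Corollary 1).

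## 2 Related Literature

**Weakly coupled MDPs.** Lagrangian decomposition goes back to Whittle [2] and Hawkins [3]. Adelman and Mersereau [4] compare it with the separable bound from approximate linear programming. The closest earlier work is that of Brown and Zhang [5]. They show that multipliers depending on the whole exogenous history are asymptotically tight, whereas restricted multipliers can leave a gap linear in $N$. Our Proposition 1 is a discounted version of their positive result.

In [5], the multiplier is optimized for a given initial state. We determine how many multipliers are needed to serve all states, and we show that non-Lagrangian sums cannot improve the rate. To our knowledge, neither conclusion was known. Sample complexity results for WCMDPs, such as [6], address the separate question of how much data is needed to learn a good policy.

**Representing value functions.** Gaubert, McEneaney and Qu [7] prove that max-plus approximation by quadratics with a common Hessian needs order $\varepsilon^{-d/2}$ terms for smooth nondegenerate functions in fixed dimension $d$. Here the dimension grows, and the terms are arbitrary separable functions. Hertrich and Loho [8] derive lower bounds for monotone and input-convex networks from extension complexity. Our networks have no sign restrictions.

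**Covering and communication arguments.** Our upper bound combines Maurey's sampling argument [9] with online gradient descent [10]. Its exponent has the form familiar from the entropy of convex hulls [11]. The equation defining $\sigma$ is the dimension formula for graph-directed constructions [12].

Our lower bounds use rectangles and fooling sets from communication complexity. Related methods were used for threshold circuits in [13] and for ReLU networks by Vardi et al. [14]. The rectangle lemma used here charges only $\log K$ for a minimum of $K$ real inputs, which is what makes the two bounds match. Its proof is an exchange argument of the kind found in matching theory [15].

## 3 Preliminaries

This section fixes the model and the class of approximations. Proofs are collected in Appendix A. Logarithms are natural, and $(z)_+=\max\{z,0\}$.

### 3.1 Weakly Coupled MDPs

A joint state is $\boldsymbol s=(x_1,\dots,x_N,w)\in\mathcal X^N\times\mathcal W$, and a joint action is $\boldsymbol a\in\mathcal A^N$. All sets are finite. Given the action, the local states move independently according to $p(x_i'\mid x_i,a_i)$. The exogenous state moves independently of them according to $q(w'\mid w)$.

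The reward is $\sum_i r(x_i,w,a_i)$. An action is feasible if

$$\sum_{i=1}^N \boldsymbol d(x_i,w,a_i)\le \boldsymbol b(w).$$

We write $Q^*$ for the optimal discounted action value, and put $H=1/(1-\gamma)$.

**Assumption 1.** The discount factor $\gamma\in(0,1)$, the irreducible chain $q$, and integers $L\ge1$ and $D\ge\max\{1,|\mathcal W|-1\}$ are fixed. Rewards lie in $[0,1]$, $\boldsymbol d$ takes values in $\{0,\dots,D\}^L$, and $\boldsymbol b$ takes values in $\mathbb Z_{\ge0}^L$. There is an idle action $0$ with $\boldsymbol d(x,w,0)=0$.

Let $\mathcal M(N,S)$ be the class of these WCMDPs with $N$ subproblems and $|\mathcal X||\mathcal A|\le S$. Heterogeneous subproblems are included by taking the disjoint union of their state spaces. All constants, including those in asymptotic notation, may depend on $(\gamma,q,L,D)$ and on nothing else.

### 3.2 Envelopes and Subagent Networks

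A function is *separable* if it has the form $\sum_i f_i(x_i,w,a_i)$ for arbitrary real functions $f_i$. A *$K$-envelope* is a pointwise minimum of at most $K$ separable functions. In particular, (1) is a $|\Lambda|$-envelope.

A *subagent network* is a finite sequence of gates. Gate $j$ returns the minimum of $K_j$ inputs. Each input, and the final output, is a separable function plus a real linear combination of earlier gates. The *cost* of the network is $\sum_j\log K_j$. Maxima are obtained by changing signs. A $K$-envelope costs at most $\log K$, and a ReLU costs $\log2$.

The *error* of an approximation $\widehat Q$ is the maximum of $|\widehat Q-Q^*|$ over feasible state-action pairs. Our constructions are valid upper bounds on $Q^*$, but our lower bounds do not require this.

### 3.3 Lagrangian Relaxation

A *history* is a sequence $h=(w_0,\dots,w_t)$ of positive probability given $w_0$. Its weight is

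$$\omega(h)=\gamma^t\prod_{k=1}^t q(w_k\mid w_{k-1}).$$

Let $\mathcal H(w_0)$ be the set of histories from $w_0$ with $t\ge1$. Their weights sum to $\gamma H$.

A *multiplier* assigns a vector $\lambda(h)\in[0,H]^L$ to each such history. Without changing feasibility, we may assume that every coordinate of $\boldsymbol b$ is at most $DN$. For a local pair $e=(x,a)$, define

$$Q_e^\lambda(w_0)=\sup_\pi\ \mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t r_t+\sum_{t\ge1}\gamma^t\lambda(h_t)^\top\Big(\frac{\boldsymbol b(w_t)}N-\boldsymbol d_t\Big)\Big].$$

Here $\pi$ ranges over unconstrained, randomized, history-dependent policies for one subproblem that start at $(x,w_0)$ with action $a$. The function

$$Q^\lambda(\boldsymbol s,\boldsymbol a)=\sum_iQ^\lambda_{(x_i,a_i)}(w)$$

is separable. Put $C_*=LDH^2$.

**Proposition 1** (cf. [5]). *Under Assumption 1, every feasible pair satisfies*

$$Q^*(\boldsymbol s,\boldsymbol a)\le\min_\lambda Q^\lambda(\boldsymbol s,\boldsymbol a)\le Q^*(\boldsymbol s,\boldsymbol a)+\tfrac12C_*\sqrt N.$$

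The minimum is over an infinite-dimensional set, and the minimizer depends on the joint state. The next section replaces that set by a finite one.

## 4 The Number of Subagents

### 4.1 Setup

For $\alpha\ge0$, form the matrix with entry $(\gamma q(w'\mid w))^\alpha$ at each possible transition and zero elsewhere. Its spectral radius is continuous and strictly decreasing in $\alpha$. It is at least $1$ at $\alpha=0$ and equals $\gamma$ at $\alpha=1$.

The *dimension* $\sigma\in[0,1)$ is the value of $\alpha$ at which this radius is $1$. By irreducibility, $\sigma=0$ exactly when $q$ is deterministic, which includes the case $|\mathcal W|=1$. For independent uniform exogenous states,

$$\sigma=\frac{\log|\mathcal W|}{\log(|\mathcal W|/\gamma)}.$$

When $\sigma>0$, set

$$\beta=\frac{\sigma}{2-\sigma},\qquad\theta=\frac{\sigma}{1-\sigma},\qquad\Psi=\min\big\{(\varepsilon^{-2}\log S)^\beta,\ \varepsilon^{-\theta}\big\}.$$

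### 4.2 Description of the Constructions

**A finite set of multipliers.** We first locate the optimal multiplier coarsely, with more precision at histories of greater weight. We then refine it by stochastic gradient steps. Each step uses one local state-action pair, so it has at most $S$ outcomes. Enumerating the outcomes gives a set that serves every joint state.

For $0<\tau<1$, define

$$I(\tau)=\max_{w_0}\sum_{h\in\mathcal H(w_0)}\log\Big\lceil\frac{\omega(h)}\tau\Big\rceil,\qquad \mu(\tau)=\max_{w_0}\sum_{h\in\mathcal H(w_0)}\min\{\omega(h),\tau\}.$$

**Proposition 2.** *For every instance in $\mathcal M(N,S)$, every $\tau\in(0,1)$ and every integer $n\ge1$, there is a set $\Lambda$ with*

$$\log|\Lambda|\le L\,I(\tau)+(n-1)\log S$$

*such that, at every feasible pair,*

$$\min_{\lambda\in\Lambda}Q^\lambda\le\min_\lambda Q^\lambda+\frac{NLDH\,\mu(\tau)}{\sqrt n}.$$

**Exchanging subproblems.** The lower bounds start from the way separable functions behave when two joint states exchange components.

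**Example 1.** Two subproblems hold jobs of values $u,v\in\{0,1\}$. Both jobs are due next period, and only one can be served, so $Q^*(u,v)=\gamma\max\{u,v\}$. Suppose that one term of an envelope attains the minimum at both $(0,0)$ and $(1,1)$. Separability gives

$$\widehat Q(0,1)+\widehat Q(1,0)\le\widehat Q(0,0)+\widehat Q(1,1).$$

For $Q^*$, the two sides are $2\gamma$ and $\gamma$. The error is therefore at least $\gamma/4$.

**Many possible conflicts.** Our main instance has a potential resource conflict at each of $m$ exogenous histories. The subproblems record the history through their actions, since their transitions cannot depend on it. A Hadamard matrix lets a population of small subproblems encode $m$ independent bits in the resulting demands. We show that every network of cost at most $cm$ is additive on a large product set of these encodings, while $Q^*$ is far from additive on every such set.

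### 4.3 Approximation Analysis

**Theorem 1.** *Let Assumption 1 hold and suppose that $q$ is not deterministic. There are constants $c,C,\varepsilon_0>0$ such that the following hold whenever $0<\varepsilon\le\varepsilon_0$ and $N\ge(C_*/\varepsilon)^2$.*

*(i) If $S\ge2$, every instance in $\mathcal M(N,S)$ has a set of multipliers with $\log|\Lambda|\le C\Psi$ such that, at all feasible pairs,*

$$Q^*\le\min_{\lambda\in\Lambda}Q^\lambda\le Q^*+\varepsilon N.$$

*(ii) If $S\ge\varepsilon^{-5}$, there is an instance in $\mathcal M(N,S)$ on which every subagent network of error at most $\varepsilon N$ has cost at least $c\Psi$. In particular, a $K$-envelope of that error has $K\ge e^{c\Psi}$. The instance has deterministic local transitions, actions $0,\dots,|\mathcal W|-1$, and one nontrivial constraint $\sum_i a_i\le b$ with constant $b$.*

For two exogenous states, the instance in (ii) is a two-action restless bandit whose rewards depend on a shared signal. For the price chain and discount factor of the charging example in [1], $\sigma\approx0.91$. The worst case over subproblem models with that chain then has $\log K$ of order about $\varepsilon^{-1.66}(\log S)^{0.83}$, when $S\ge\varepsilon^{-5}$ is polynomial in $1/\varepsilon$.

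**Theorem 2.** *Let Assumption 1 hold and suppose that $q$ is deterministic. Let $N\ge(C_*/\varepsilon)^2$ and $S\ge\varepsilon^{-5}$. Let $K$ be the least integer such that every instance in $\mathcal M(N,S)$ has a $K$-envelope of error at most $\varepsilon N$. As $\varepsilon\to0$,*

$$\log K=\frac{L\log^2(1/\varepsilon)}{2\log(1/\gamma)}+O\big(\log(1/\varepsilon)\log\log(1/\varepsilon)\big).$$

*The upper estimate holds for every $S\ge2$ and is attained by Lagrangian upper bounds.*

Take $\varepsilon=C_*/\sqrt N$ in these theorems. For large $N$, error $C_*\sqrt N$ is achievable with $\log K=O((N\log S)^\beta)$ or $O(\log^2N)$, respectively. Both are $o(N)$ when $S$ is polynomial in $N$. This fails if the error is reduced by a sufficiently large constant factor.

**Theorem 3.** *For every choice of the parameters in Assumption 1, there is $c>0$ with the following property. For all large $N$, some restless bandit with $N$ subproblems, three local states, two actions and a constant budget admits no $K$-envelope of error at most $c\sqrt N$ with $K<e^{cN}$.*

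## 5 Consequences for WCQL and WCDQN

**Tabular learning.** A *projection method of width $K$* starts from a separable table, such as a constant one. In each iteration, it may overwrite the entries at one joint state arbitrarily. It may also replace the table by its minimum with any $K$-envelope, which can change between iterations.

This includes WCQL with constant initialization and $K=|\Lambda|$, whether projection is applied at the visited state or everywhere. Learning rates, exploration and the subagents are unrestricted.

**Corollary 1.** *Under the hypotheses of Theorem 1(ii), there is an instance in $\mathcal M(N,S)$ on which a projection method of width $K$ can have error at most $\varepsilon N$ after $n$ iterations only if*

$$n\ge\min\big\{2^N,\ (e^{c\Psi}-1)/K\big\}.$$

*For all large $N$, there is also a restless bandit with six local states on which error at most $c\sqrt N$ requires $nK+1\ge e^{cN}$. Both statements hold on every sample path.*

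**Deep learning.** The upper bound in WCDQN is a $|\Lambda|$-envelope regardless of the size of the network that computes the subagents. Enlarging that network cannot avoid the lower bounds in Theorems 1–3.

Theorem 1(ii) also applies to a main ReLU network whose input concatenates arbitrary encodings of the subproblems. Such a network needs $\Omega(\Psi)$ hidden units at any depth. The proof uses only the all-idle action, so it covers networks with one output per action.

## 6 Conclusion

Under Assumption 1, with sufficiently many and sufficiently large subproblems, the worst-case number of subagents needed for uniform error $\varepsilon N$ is governed by the exogenous chain. It is quasi-polynomial in $1/\varepsilon$ for a deterministic chain and $e^{\Theta(\Psi)}$ otherwise. History-dependent Lagrangian subagents attain both rates, and no other choice of separable terms improves them.

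## References

[1] I. El Shar and D. Jiang. Weakly coupled deep Q-networks. *NeurIPS*, 2023. arXiv:2310.18803.

[2] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

[3] J. T. Hawkins. *A Lagrangian decomposition approach to weakly coupled dynamic optimization problems and its applications*. PhD thesis, MIT, 2003.

[4] D. Adelman and A. J. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727, 2008.

[5] D. B. Brown and J. Zhang. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research*, 70(5):3015–3033, 2022.

[6] T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

[7] S. Gaubert, W. McEneaney and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms. *CDC-ECC*, 2011. arXiv:1109.5241.

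[8] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[9] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[10] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[11] K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, Cambridge University Press, 1990.

[12] R. D. Mauldin and S. C. Williams. Hausdorff dimension in graph directed constructions. *Transactions of the AMS*, 309:811–829, 1988.

[13] V. Roychowdhury, A. Orlitsky and K.-Y. Siu. Lower bounds on threshold and related circuits via communication complexity. *IEEE Transactions on Information Theory*, 40, 1994.

[14] G. Vardi, D. Reichman, T. Pitassi and O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021. arXiv:2102.00314.

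[15] G. Carlier and I. Ekeland. Matching for teams. *Economic Theory*, 42:397–418, 2010.

[16] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[17] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

---

# Appendix

## A Proofs

We use two standard results.

- **Minimax theorem [16].** If a function on a product of two convex subsets of topological vector spaces is continuous and affine in each argument, and the first set is compact, then $\min\sup=\sup\min$.
- **Bounded differences [17].** If changing one coordinate changes $f:\{\pm1\}^m\to\mathbb R$ by at most $1$, then $\Pr(f\le\mathbb Ef-t)\le e^{-2t^2/m}$ for $t\ge0$ under the uniform distribution.

### A.1 Proof of Proposition 1

Fix $w_0$. For a local policy $\pi$, let $V(\pi)$ be its expected discounted reward, and put

$$y^\pi(h)=\boldsymbol b(w_t)/N-\mathbb E^\pi[\boldsymbol d_t\mid h]\in[-D,D]^L.$$

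Then

$$Q_e^\lambda(w_0)=\sup_\pi\Big\{V(\pi)+\sum_{h\in\mathcal H(w_0)}\omega(h)\lambda(h)^\top y^\pi(h)\Big\}.\tag{2}$$

A feasible joint policy induces a local policy $\pi_i$ for each subproblem: subproblem $i$ privately simulates all the others. These policies satisfy $\sum_i y^{\pi_i}(h)\ge0$. Hence $Q^*\le Q^\lambda$ for every $\lambda$.

For the other inequality, the set of pairs $(V(\pi),y^\pi)$ is convex, since policies can be mixed by an initial random draw. The multiplier set is compact in the product topology. The expression in braces in (2) is continuous because the weights are summable. The minimax theorem gives

$$\min_\lambda Q^\lambda(\boldsymbol s,\boldsymbol a)=\sup_{\pi_1,\dots,\pi_N}\Big\{\sum_iV(\pi_i)-H\sum_{h,l}\omega(h)\big(\mathbb E[Y_{t,l}\mid h]-b_l(w_t)\big)_+\Big\},\tag{3}$$

where $Y_{t,l}$ is the total use of resource $l$ at time $t$.

Run any such policies on virtual subproblems with independent private randomness. Each real subproblem follows its virtual copy until it is *retired*. After retirement it idles forever, and the copy continues in simulation. Whenever the proposed real actions violate a constraint, retire a subproblem that would use a violated resource, and repeat until the action is feasible.

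No retirement occurs at time $0$. By integrality, at most $\sum_l(Y_{t,l}-b_l(w_t))_+$ occur at time $t$. Each loses at most $\gamma^tH$ in discounted reward.

Given $h$, the variable $Y_{t,l}$ is a sum of $N$ independent variables in $[0,D]$. Its standard deviation is at most $D\sqrt N/2$, so

$$\mathbb E[(Y_{t,l}-b_l)_+\mid h]\le(\mathbb E[Y_{t,l}\mid h]-b_l)_++D\sqrt N/2.$$

The real policy is feasible, and its value is at least the expression in braces in (3) minus $LDH^2\sqrt N/2$. Taking the supremum proves the claim. ∎

### A.2 Proof of Proposition 2

We construct a list of multipliers for one $w_0$. Lists for different initial exogenous states concern disjoint sets of histories, so they can be padded to equal length and combined entry by entry.

The closure of the set of pairs $(V(\pi),y^\pi)$ is compact. For each $e$ and $\lambda$, fix a maximizer of (2) in this closure, and call its second component $y(e,\lambda)$. For every $\lambda'$,

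$$Q_e^\lambda-Q_e^{\lambda'}\le\sum_{h,l}\omega(h)\,y_{h,l}(e,\lambda)\,(\lambda_{h,l}-\lambda'_{h,l}).\tag{4}$$

Divide the range $[0,H]$ of coordinate $(h,l)$ into $\lceil\omega(h)/\tau\rceil$ equal closed intervals. Their length $\delta_h$ satisfies

$$\omega(h)\delta_h\le H\min\{\omega(h),\tau\}.$$

Products of these intervals cover the multiplier set by at most $e^{LI(\tau)}$ boxes.

Given a box and a sequence $e_1,\dots,e_n$ of local pairs, let $\lambda^1$ be the lower corner of the box. Define

$$\lambda^{j+1}_{h,l}=\Pi_{h,l}\big(\lambda^j_{h,l}-\eta_h\,y_{h,l}(e_j,\lambda^j)\big),\qquad\eta_h=\frac{\delta_h}{D\sqrt n},$$

where $\Pi_{h,l}$ projects onto the corresponding interval. Put $\bar\lambda=n^{-1}\sum_{j=1}^n\lambda^j$ in $\Lambda$. This average does not depend on $e_n$, so $|\Lambda|\le e^{LI(\tau)}S^{n-1}$.

Now fix $(\boldsymbol s,\boldsymbol a)$, a minimizer $\lambda^*$, and a box containing it. In any one coordinate, writing $y^j$ for the gradient entry, projection gives

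$$(\lambda^{j+1}-\lambda^*)^2\le(\lambda^j-\lambda^*)^2-2\eta_h y^j(\lambda^j-\lambda^*)+\eta_h^2D^2.$$

Summing over $j$ yields $\sum_jy^j(\lambda^j-\lambda^*)\le\delta_hD\sqrt n$. By (4),

$$\sum_{j=1}^n\big(Q^{\lambda^j}_{e_j}-Q^{\lambda^*}_{e_j}\big)\le LDH\,\mu(\tau)\sqrt n.\tag{5}$$

Draw $e_1,\dots,e_n$ independently from the empirical distribution of the $N$ pairs $(x_i,a_i)$. Each $e_j$ is independent of $\lambda^j$. Taking expectations in (5) and using convexity in $\lambda$ gives

$$\frac1N\,\mathbb E\big[Q^{\bar\lambda}(\boldsymbol s,\boldsymbol a)-Q^{\lambda^*}(\boldsymbol s,\boldsymbol a)\big]\le\frac{LDH\,\mu(\tau)}{\sqrt n}.$$

Every realization of $\bar\lambda$ belongs to $\Lambda$, so some member of $\Lambda$ meets this bound. ∎

### A.3 Proof of Theorem 1

Let $\kappa$ be $\gamma$ times the smallest positive entry of $q$. Fix an initial exogenous state. For $0<\tau<1$, let $\mathcal G_\tau$ consist of the histories at which the weight first becomes at most $\tau$. Every exogenous path meets $\mathcal G_\tau$ exactly once, and all its members have weight in $(\kappa\tau,\tau]$.

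**Lemma A.1.** *If $\sigma>0$, there are constants $c_0\in(0,1/2]$ and $C$ such that, for all $\tau\in(0,1)$,*

$$c_0\tau^{-\sigma}\le|\mathcal G_\tau|\le C\tau^{-\sigma},\qquad I(\tau)\le C\tau^{-\sigma},\qquad\mu(\tau)\le C\tau^{1-\sigma}.$$

*Moreover, the members of $\mathcal G_\tau$ have at most $C\tau^{-\sigma}$ distinct prefixes.*

*Proof.* By Perron–Frobenius, there is a positive vector $\phi$ with

$$\sum_{w'}(\gamma q(w'\mid w))^\sigma\phi(w')=\phi(w).$$

Thus $\omega(h)^\sigma\phi(w_t)$ equals the sum of the same quantity over the one-step extensions of $h$. Expanding the finite tree that ends at $\mathcal G_\tau$ gives

$$\sum_{h\in\mathcal G_\tau}\omega(h)^\sigma\phi(w_t)=\phi(w_0).$$

This proves the estimates on $|\mathcal G_\tau|$.

For $j\ge1$, every history with weight in $(\gamma^{j+1},\gamma^j]$ belongs to $\mathcal G_{\gamma^j}$. There are therefore at most $C\gamma^{-j\sigma}$ of them. Using $\log(2z)\le Cz^{\sigma/2}$ for $z\ge1$, and allowing $C$ to change, we obtain

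$$I(\tau)\le C\sum_{j:\gamma^j>\tau}\gamma^{-j\sigma}(\gamma^j/\tau)^{\sigma/2}\le C\tau^{-\sigma},$$

$$\mu(\tau)\le C\tau\sum_{j:\gamma^j>\tau}\gamma^{-j\sigma}+C\sum_{j:\gamma^j\le\tau}\gamma^{j(1-\sigma)}\le C\tau^{1-\sigma}.$$

Finally, every proper prefix other than $(w_0)$ contributes at least $\log2$ to the sum defining $I(\tau)$. ∎

**Part (i).** The gap in Proposition 1 is at most $\varepsilon N/2$. Apply Proposition 2 with

$$n=\big\lceil(2LDH\mu(\tau)/\varepsilon)^2\big\rceil.$$

The total error is then at most $\varepsilon N$, and Lemma A.1 gives

$$\log|\Lambda|\le C\tau^{-\sigma}+C\tau^{2-2\sigma}\varepsilon^{-2}\log S.$$

The choice $\tau^{2-\sigma}=\varepsilon^2/\log S$ gives $\log|\Lambda|=O((\varepsilon^{-2}\log S)^\beta)$. Alternatively, choose $\tau^{1-\sigma}=c\varepsilon$ with $c$ small enough that $n=1$. Then $\log|\Lambda|\le LI(\tau)=O(\varepsilon^{-\theta})$. The better choice proves (i).

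**Part (ii).** Call a function on a product $\mathcal U\times\mathcal V$ *additive* if it has the form $A(u)+B(v)$.

**Lemma A.2.** *Let $f_k(u,v)=A_k(u)+B_k(v)$, for $k=1,\dots,K$, on a product of nonempty finite sets. There are an index $k$ and subsets $\mathcal U'\subseteq\mathcal U$, $\mathcal V'\subseteq\mathcal V$ such that*

$$|\mathcal U'|\ge|\mathcal U|/K,\qquad|\mathcal V'|\ge|\mathcal V|/K,$$

*and $f_k=\min_jf_j$ throughout $\mathcal U'\times\mathcal V'$.*

*Proof.* Consider nonnegative arrays $(P_{uk})$ and $(P'_{vk})$ satisfying

$$\sum_kP_{uk}=\frac1{|\mathcal U|},\qquad\sum_kP'_{vk}=\frac1{|\mathcal V|},\qquad\sum_uP_{uk}=\sum_vP'_{vk}$$

for all $u,v,k$. This set is nonempty and compact. Choose arrays minimizing

$$\sum_{u,k}P_{uk}A_k(u)+\sum_{v,k}P'_{vk}B_k(v).$$

Some $k$ has common column sum at least $1/K$. Let $\mathcal U'$ and $\mathcal V'$ be the supports of its two columns. They have the required sizes.

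Suppose that $f_j(u,v)<f_k(u,v)$ for some $u\in\mathcal U'$, $v\in\mathcal V'$ and $j$. Move the same small positive mass from column $k$ to column $j$ in row $u$ of $P$ and row $v$ of $P'$. The constraints still hold and the objective decreases, a contradiction. ∎

Apply this lemma successively to the gates of a network whose separable terms are additive in $(u,v)$. Once the earlier gates are additive on the current product set, so are the inputs of the next gate. Hence:

> $(\ast)$ A network of cost $\Gamma$ is additive on a product set whose two sides each have density at least $e^{-\Gamma}$.

*The instance.* Let $g\ge1$ be an integer and $R\le N/2$ a power of two, both to be chosen below. Put

$$m=gR,\qquad\tau=(c_0/m)^{1/\sigma},\qquad n_0=\lfloor N/(2R)\rfloor\ge N/(4R).$$

Fix an initial exogenous state $w^\circ$. By Lemma A.1, we can choose distinct histories $h_{jk}\in\mathcal G_\tau$ for $1\le j\le g$ and $1\le k\le R$. Let $F$ be an $R\times R$ Hadamard matrix, so that its entries are $\pm1$ and $F^\top F=R\,\mathrm{Id}$.

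Identify both $\mathcal W$ and $\mathcal A$ with $\{0,\dots,D_0\}$, where $D_0=|\mathcal W|-1\ge1$. The constraint is

$$\sum_i a_i\le D_0Rn_0.$$

Any other resources are unused.

There is an absorbing local state *done*. Every other local state consists of a fixed side (left or right), a fixed index $\rho\in\{1,\dots,R\}$, a fixed vector $\zeta\in\{\pm1\}^g$, and a *record*. The record is empty or is a prefix of a member of $\mathcal G_\tau$. The reward is $1$ minus the loss specified below.

- **Empty record.** The loss is zero, and the record becomes $(w^\circ)$.
- **Nonempty proper prefix.** Action $a$ reports the symbol $a$ on the left side and $D_0-a$ on the right. The loss is $1$ if the report differs from the current exogenous state, and zero otherwise. The report is appended to the record if this gives a history of positive probability. Otherwise the subproblem moves to *done*.
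- **Record in $\mathcal G_\tau$.** The subproblem has a *job* if its record is $h_{jk}$ and $F_{k\rho}\zeta_j=1$. Its loss is $1-a/D_0$ if it has a job, and zero otherwise. It then moves to *done*.
- **Done.** The loss is zero.

These transitions are deterministic and depend only on the local state and action.

For $u,v\in\{\pm1\}^{g\times R}$, define a joint state $\boldsymbol s(u,v)$ with exogenous component $w^\circ$. For each $\rho$, it has $n_0$ left subproblems with index $\rho$ and vector $(u_{j\rho})_j$, and $n_0$ right subproblems with index $\rho$ and vector $(v_{j\rho})_j$. Their records are empty. All remaining subproblems are *done*. Every separable function, evaluated at $(\boldsymbol s(u,v),\boldsymbol0)$, is additive in $(u,v)$.

For $z\in\mathbb R^{g\times R}$, define

$$(\mathbf Fz)_{jk}=\sum_\rho F_{k\rho}z_{j\rho},\qquad\Phi(z)=\sum_{j,k}\omega(h_{jk})\big((\mathbf Fz)_{jk}\big)_+.$$

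**Lemma A.3.** *We have $Q^*(\boldsymbol s(u,v),\boldsymbol0)=NH-\frac{\gamma n_0}{2}\,\Phi(u+v)$.*

*Proof.* Let $h=(w_0,\dots,w_T)$ be the point at which the exogenous path meets $\mathcal G_\tau$. Let $J(h)$ count the subproblems that would have a job at record $h$.

A subproblem that first misreports at a time $t\le T$ incurs discounted loss at least $\gamma^t\ge\gamma^{T+1}$. One that reports correctly through time $T$ has record $h$ at time $T+1$. At that time, feasibility gives $\sum_i a_i/D_0\le Rn_0$. Thus every policy has pathwise discounted loss at least

$$\gamma^{T+1}(J(h)-Rn_0)_+.$$

This loss is attainable. Correct reporting uses $Rn_0w_t+Rn_0(D_0-w_t)$, which is exactly the budget. At time $T+1$, give action $D_0$ to as many jobs as possible.

We have $J(h)=0$ outside the selected histories, and

$$J(h_{jk})=Rn_0+\frac{n_0}2\big(\mathbf F(u+v)\big)_{jk}.$$

Taking expectations proves the formula. ∎

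**Lemma A.4.** *Suppose that $\mathcal U,\mathcal V\subseteq\{\pm1\}^m$ each have density at least $e^{-\Gamma}$, where $\Gamma\le2(\kappa/32)^4m$. Then some $u,u'\in\mathcal U$ and $v,v'\in\mathcal V$ satisfy*

$$\Phi(u+v)+\Phi(u'+v')-\Phi(u+v')-\Phi(u'+v)\ge\tfrac12\kappa\tau m\sqrt R.\tag{6}$$

*Proof.* Since $\|\mathbf Fz\|_2=\sqrt R\|z\|_2$ and the selected weights are at most $\tau$,

$$|\Phi(z)-\Phi(z')|\le\tau\sqrt{mR}\,\|z-z'\|_2.\tag{7}$$

Draw $z$ uniformly from $\{\pm1\}^m$. Let $u,v$ be nearest points to $z$ in $\mathcal U,\mathcal V$, and let $u',v'$ be nearest points to $-z$.

Apply bounded differences to the Hamming distance from either set, with $t$ equal to its mean. This shows that the mean is at most $\sqrt{m\Gamma/2}$. By Jensen's inequality, each of the four Euclidean distances to the chosen points has expectation at most

$$2(m\Gamma/2)^{1/4}\le\kappa\sqrt m/16.$$

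If $u,v$ were equal to $z$ and $u',v'$ to $-z$, the left side of (6) would be

$$\Phi(2z)+\Phi(-2z)=2\sum_{j,k}\omega(h_{jk})|(\mathbf Fz)_{jk}|.$$

Each $X=(\mathbf Fz)_{jk}$ is a sum of $R$ independent uniform signs, so $\mathbb EX^2=R$ and $\mathbb EX^4\le3R^2$. Hölder's inequality gives

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{R/3}.$$

Therefore $\mathbb E[\Phi(2z)+\Phi(-2z)]\ge\kappa\tau m\sqrt R$.

Each chosen point occurs twice in (6). By (7), using these points in place of $\pm z$ changes the expectation by at most

$$8\cdot\tau\sqrt{mR}\cdot\kappa\sqrt m/16=\tfrac12\kappa\tau m\sqrt R.$$

Some realization therefore satisfies (6). ∎

Consider a network of cost at most $2(\kappa/32)^4m$. By $(\ast)$, it is additive on a product set to which Lemma A.4 applies. Its alternating sum at the four points in (6) is zero. By Lemma A.3, its error at one of those points is at least

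$$\frac14\cdot\frac{\gamma n_0}2\cdot\frac{\kappa\tau m\sqrt R}2\ \ge\ \frac{\gamma\kappa\tau mN}{64\sqrt R}\ =\ c_1N\sqrt g\;m^{-1/(2\beta)},\tag{8}$$

where $c_1=\gamma\kappa c_0^{1/\sigma}/64<1$.

*Choice of parameters.* Set

$$g=\Big\lfloor\min\Big\{\tfrac17\log S,\ \tfrac12(c_1/\varepsilon)^\theta\Big\}\Big\rfloor,\qquad m_*=(c_1^2g/\varepsilon^2)^\beta.$$

For small $\varepsilon$, we have $g\ge1$ and $g=\Theta(\min\{\log S,\varepsilon^{-\theta}\})$. Since $2\beta/(1-\beta)=\theta$, we also have $g<m_*$.

Let $R$ be the largest power of two, possibly $1$, such that $gR<m_*$. Then $m_*/2\le m<m_*$, so the right side of (8) exceeds $\varepsilon N$. The identity $(2+\theta)\beta=\theta$ gives $m=\Theta(\Psi)$. Every network of error at most $\varepsilon N$ therefore has cost $\Omega(\Psi)$.

It remains to check the size of the instance. Since $\beta<1$, we have $R\le\varepsilon^{-2\beta}$, and hence $2R\le N$ for small $\varepsilon$. Lemma A.1 bounds the number of records by $Cm$. Consequently,

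$$|\mathcal X||\mathcal A|\le CRm2^g\le CR^24^g\le C\varepsilon^{-4\beta}S^{1/5}\le S/2$$

for small $\varepsilon$, where the last step uses $S\ge\varepsilon^{-5}$. This proves (ii). ∎

### A.4 Proof of Theorem 2

We first record the general form of Example 1. All values below are taken at the idle action and a common exogenous state.

**Lemma A.5.** *Let an envelope have error at most $\Delta$, and suppose that one of its terms attains the minimum at both $\boldsymbol s$ and $\boldsymbol s'$. Obtain $\tilde{\boldsymbol s},\tilde{\boldsymbol s}'$ by exchanging their local states at any set of indices. Then*

$$Q^*(\tilde{\boldsymbol s})+Q^*(\tilde{\boldsymbol s}')-Q^*(\boldsymbol s)-Q^*(\boldsymbol s')\le4\Delta.$$

*Proof.* If $f$ is that term, then

$$\widehat Q(\tilde{\boldsymbol s})+\widehat Q(\tilde{\boldsymbol s}')\le f(\tilde{\boldsymbol s})+f(\tilde{\boldsymbol s}')=f(\boldsymbol s)+f(\boldsymbol s')=\widehat Q(\boldsymbol s)+\widehat Q(\boldsymbol s').$$

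Apply the error bound at these four states. ∎

**Upper bound.** From each $w_0$, there is one history ending at time $t$, of weight $\gamma^t$. As $\tau\to0$,

$$I(\tau)=\frac{\log^2(1/\tau)}{2\log(1/\gamma)}+O(\log(1/\tau)),\qquad\mu(\tau)=O(\tau\log(1/\tau)).$$

Take $n=1$ and $\tau=c\varepsilon/\log(1/\varepsilon)$ in Proposition 2, with $c$ small enough that $LDH\mu(\tau)\le\varepsilon/2$. Together with Proposition 1, this gives the claimed error and size.

**Lower bound.** Put

$$T=\Big\lfloor\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\Big\rfloor,\qquad n_0=\Big\lfloor\frac N{2TL}\Big\rfloor\ge\frac N{4TL},\qquad\delta_t=20TL\varepsilon\gamma^{-t}.$$

Each resource has budget $n_0$. A local state holds a countdown, a resource index and a job value. The countdown falls by one each period. When it is zero, action $1$ earns the job value and uses one unit of the indicated resource. Under either action, the subproblem then enters an absorbing state. All other rewards and resource uses are zero.

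Consider arrays $u=(u_{tl})$, for $1\le t\le T$ and $1\le l\le L$, with $u_{tl}\in\delta_t\mathbb Z\cap[0,1]$. For each $(t,l)$, let $\boldsymbol s(u,v)$ contain $n_0$ left subproblems of value $u_{tl}$ and $n_0$ right subproblems of value $v_{tl}$, all with countdown $t$ and resource $l$. The remaining subproblems are absorbed. The model has $O(T^2/\varepsilon)$ local pairs, which is at most $S$ for small $\varepsilon$. Its values are

$$Q^*(\boldsymbol s(u,v),\boldsymbol0)=n_0\sum_{t,l}\gamma^t\max\{u_{tl},v_{tl}\}.$$

If one term of an envelope of error at most $\varepsilon N$ attains the minimum at both $\boldsymbol s(u,u)$ and $\boldsymbol s(v,v)$, Lemma A.5 gives

$$n_0\sum_{t,l}\gamma^t|u_{tl}-v_{tl}|\le4\varepsilon N.$$

For $u\ne v$, the left side is at least $5\varepsilon N$. Each array therefore needs its own term. The grid at time $t$ has at least $1/\delta_t$ points, so

$$\log K\ge L\sum_{t=1}^T\big(\log(1/\varepsilon)-t\log(1/\gamma)-\log(20TL)\big).$$

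Evaluating the sum proves the lower estimate. ∎

### A.5 Proof of Theorem 3

The local states are $0$, $1$ and $\star$. States $0$ and $1$ are absorbing. State $\star$ moves to each of them with probability $1/2$, under either action. Action $1$ uses one unit of budget and earns $1$ in state $1$. All other rewards are zero.

Let the budget be $b=2\lfloor N/4\rfloor$, and form $b$ disjoint pairs of subproblems. For $z\in\{0,1\}^b$, let pair $j$ of $\boldsymbol s(z)$ be $(0,1)$ if $z_j=0$ and $(\star,\star)$ if $z_j=1$. Put all remaining subproblems in state $0$. Writing $|z|=\sum_jz_j$, we have

$$Q^*(\boldsymbol s(z),\boldsymbol0)=\gamma H\big(b-\psi(|z|)\big),\qquad\psi(k)=\mathbb E\big(k-\mathrm{Bin}(2k,\tfrac12)\big)_+.$$

The central limit theorem and uniform integrability give $\psi(k)\sim\sqrt{k/(4\pi)}$. In particular, $\psi(k)=\sqrt{k/(4\pi)}+o(\sqrt b)$ uniformly for $0\le k\le b$.

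Put $n=b/2$. At least $2^b/(b+1)$ words have weight $n$. By bounded differences, a Hamming ball of radius $b/4$ has at most $2^be^{-b/8}$ words. Greedy selection gives at least $e^{b/8}/(b+1)$ words of weight $n$ with pairwise distance at least $b/4$.

For two distinct selected words $z,z'$, the coordinatewise minimum and maximum have weights $n-j$ and $n+j$, with $n/4\le j\le n$. The corresponding joint states arise by exchanging subproblems between $\boldsymbol s(z)$ and $\boldsymbol s(z')$. The left side in Lemma A.5 is

$$\gamma H\big[2\psi(n)-\psi(n-j)-\psi(n+j)\big]\ge\gamma H\sqrt{\frac n{4\pi}}\Big(2-\sqrt{\tfrac34}-\sqrt{\tfrac54}-o(1)\Big).$$

Here we used that $2-\sqrt{1-x}-\sqrt{1+x}$ increases on $[0,1]$. Its value at $1/4$ is positive.

For small enough $c$ and large $N$, the displayed quantity exceeds $4c\sqrt N$. No term of an envelope of error at most $c\sqrt N$ can then attain the minimum at two selected states. Hence $K\ge e^{b/8}/(b+1)\ge e^{cN}$, after reducing $c$ if necessary. ∎

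### A.6 Proof of Corollary 1

Take the instance from Theorem 1(ii) or Theorem 3. Attach to each local state a bit that never changes and affects neither rewards, resource use nor the other transitions. The first instance had at most $S/2$ local pairs, so it remains in $\mathcal M(N,S)$. The second now has six local states.

The joint state space consists of $2^N$ copies of the original one, all with the same optimal action values. After $n<2^N$ iterations, some copy contains no overwritten state. On that copy, the table is the minimum of its initial separable function and at most $nK$ others. It is therefore an $(nK+1)$-envelope for the original instance, and the corresponding theorem applies.

This proves the first claim. It also proves the second, since we may take $c\le\log2$ to cover the case $n\ge2^N$. ∎

## B Limitations and Future Work

The results concern uniform approximation of values. They do not rule out a good policy derived from inaccurate values, or a small approximation on the states that one policy visits. The upper bounds use the model and are statements about representation. We do not prove a matching learning rate.

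For ReLU networks, the lower bound of $\Omega(\Psi)$ units is only polynomial in $1/\varepsilon$. Theorems 2 and 3 are proved for envelopes only. Deeper combinations of subagents may therefore be much smaller than a single minimum, and their optimal size remains open. It would also be useful to determine the rates when $S<\varepsilon^{-5}$, and the dependence of the constants on $\gamma$ as $\gamma\to1$.
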